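# The √n log(1/ε) Bound for Monotone SDLCP Is Optimal at Inverse-Polynomial Accuracy: Randomized Algorithms and Exact Newton Oracles

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider algorithms which start on the central trajectory of an $n\times n$ monotone semidefinite linear complementarity problem and access it only by solving Newton systems, one right-hand side at a time. The systems may use any positive definite scaling, and they are solved exactly. For large $n$ and $1/n\le\epsilon\le\epsilon_0$, every such algorithm, randomized or not, needs $\Omega(\sqrt n\log(1/\epsilon))$ systems to reduce the gap by the factor $\epsilon$. This matches the classical upper bound up to a constant.

## 1 Introduction

The monotone Semidefinite Linear Complementarity Problem (SDLCP) is a common extension of linear, convex quadratic and semidefinite programming. From a centered feasible point, path-following algorithms solve it in $O(\sqrt n\log(1/\epsilon))$ iterations [4].

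Many search directions have been designed for this problem. Shida, Shindoh and Kojima [11] collected the KSH, MZ, Tseng and MT families into one class of inexact "admissible" directions, and obtained the same bound for the whole class. It is natural to ask whether other directions, or a cleverer use of them, can give a better bound. An answer should allow randomization, which is used in the fast implementations of [5, 13].

The closest lower bounds concern particular ways of moving. Todd and Ye [14] proved an $\Omega(n^{1/3})$ bound for a class of long-step algorithms. Mut and Terlaky [7], following [3], obtained every exponent below $1/2$ for a predictor-corrector algorithm. Allamigeon, Gaubert and Vandame [1] treated algorithms which follow a barrier trajectory. Lower bounds for all randomized algorithms are known for matrix-vector products [2, 12], which are weaker queries than Newton systems.

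We show that, at inverse-polynomial accuracy, no choice of Newton systems improves the worst-case bound by more than a constant factor. The algorithm may use random bits, unlimited memory and computation, infeasible iterates and arbitrarily ill-conditioned scalings. The theorem counts linear systems, not arithmetic operations. Its hard instances are nonsymmetric SDLCPs, so it makes no claim for the subclass of semidefinite programs.

We borrow several ideas. Chains which can be discovered only one link at a time go back to [8]; see [16] for random rotations of chains and [9] for chains in nonexpansive maps. We also use Minty's parametrization [6] and the second moment method for spiked matrices [10]. The new ingredients are a chain of low-rank matrices which stays hidden for more than $\sqrt n$ adaptive products, and a simulation of each exact Newton system by a bounded number of products.

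## 2 Regular Search Directions

Let $\mathcal S$ be the space of $n\times n$ real symmetric matrices, $N=n(n+1)/2$ its dimension, and $\mathcal S_+$ the positive semidefinite cone. We write $X\bullet Y=\operatorname{Tr}XY$. Elements of $\mathcal S$ carry the Frobenius norm, and operators on $\mathcal S$ the operator norm. The operator $w\mapsto(v\bullet w)u$ is denoted by $u\otimes v$.

Let $\mathcal F_0$ be an $N$-dimensional subspace of $\mathcal S\times\mathcal S$ on which $X\bullet Y\ge0$, and let $\mathcal F=(I,I)+\mathcal F_0$. The SDLCP is:
$$\text{Find }(X,Y)\in\mathcal F\cap(\mathcal S_+\times\mathcal S_+)\ \text{ such that }X\bullet Y=0.\tag{1}$$
The point $(I,I)$ lies on the central trajectory and has gap $n$. We call $(X,Y)\in\mathcal S_+\times\mathcal S_+$ an *$\epsilon$-solution* if $X\bullet Y\le\epsilon n$ and its distance from $\mathcal F$ is at most $\epsilon$.

A *Newton system* is
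$$(dX,dY)\in\mathcal F_0,\qquad \mathcal A\,dX+\mathcal B\,dY=Z,\tag{2}$$
where $\mathcal A,\mathcal B$ are operators on $\mathcal S$ and $Z\in\mathcal S$. It is *regular* if the kernel $\{(U,V):\mathcal AU+\mathcal BV=0\}$ has dimension $N$ and $U\bullet V\le0$ on it. Regular systems have the following properties:

- They include $dX+\mathcal B\,dY=Z$ for every positive semidefinite $\mathcal B$, self-adjoint or not. Thus they include the HRVW-KSH-M and NT systems at any positive definite pair.
- They include every system (2) which is uniquely solvable for all $\mathcal F_0$. Indeed, each pair with $U\bullet V\ge0$ belongs to some $\mathcal F_0$.
- Systems at infeasible iterates reduce to (2) by a translation, because a point of $\mathcal F$ is known.

An *algorithm* is a measurable, possibly randomized, procedure which knows $n$ and $\epsilon$, adaptively submits regular systems, receives their exact solutions, and outputs a pair. It has no other access to $\mathcal F$; in particular, it cannot solve transposed systems.

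Put $a=(X+Y)/2$ and $b=(X-Y)/2$, so that $X\bullet Y=\|a\|^2-\|b\|^2$. Every operator $Q$ with $\|Q\|<1$ defines a monotone SDLCP by
$$\mathcal F=\{(X,Y):\ b=Q(a-I)\}.$$
On the kernel of a regular system we have $\|a\|\le\|b\|$, so the kernel is the graph of a contraction. Hence (2) takes the form
$$b=Qa,\qquad a=Kb+r,\qquad\|K\|\le1,\tag{3}$$
where the algorithm chooses $K$ and $r$. This system has a unique solution.

Throughout, $n$ is sufficiently large, and $c,C$ denote positive absolute constants. All $o(1)$ terms are uniform over algorithms.

## 3 Random Problems and the Lower Bound

Set $\eta=1/1000$ and
$$L=\lceil n^{1/2+\eta}\rceil,\quad \rho=1-n^{-1/2},\quad\delta=n^{-\eta},\quad\sigma=\delta/\sqrt N,\quad \nu=n^{-p_0}.$$
Here $p_0$ is a large absolute constant, fixed in Lemma 5.2.

**Construction 3.1. [Random Monotone SDLCP]**

**Step 0.** Draw a uniformly random orthonormal sequence $z_1,z_1',\dots,z_L,z_L'$ in $\mathbb R^n$. We call $(z_i,z_i')$ the $i$-th *pair*. Let
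$$P_i=z_iz_i^T+z_i'z_i'^T,\qquad\bar P_i=I-P_1-\dots-P_i,\qquad n_i=n-2i.$$

**Step 1.** Let $H_0=-I/\sqrt n$ and, for $1\le i\le L$,
$$H_i=\frac{n_iP_i-2\bar P_i}{\sqrt{2n_in_{i-1}}},\qquad B_i=\frac{z_iz_i'^T+z_i'z_i^T}{\sqrt2}.$$
Let $J_j$ and $\Pi_j$ be the orthogonal projections of $\mathcal S$ onto $\{H_0,\dots,H_{j-1}\}^\perp$ and $\{B_1,\dots,B_j\}^\perp$, respectively.

**Step 2.** Draw operators $G,G'$ on $\mathcal S$ with independent standard Gaussian entries in an orthonormal basis. Set
$$Q_1=\rho\sum_{i=0}^{L-1}B_{i+1}\otimes H_i+\sigma\,\Pi_LGJ_{L+1},\qquad Q=Q_1+\nu G'.\qquad∎$$

The $B_i$ are orthonormal. So are the $H_i$: for $i\ge1$, $H_i$ is traceless and supported on the range of $\bar P_{i-1}$, where every earlier $H_l$ is scalar. With probability $1-o(1)$ we have $\|G\|,\|G'\|\le3\sqrt N$, and then
$$\|Q_1\|\le\rho,\qquad\|Q\|\le1-\frac1{2\sqrt n}.\tag{4}$$
On the exceptional event the instance may be defined arbitrarily.

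**Theorem 3.2.** *There are absolute constants $c_0,\epsilon_0>0$ with the following property. Let $1/n\le\epsilon\le\epsilon_0$. An algorithm which submits at most $c_0\sqrt n\log(1/\epsilon)$ regular Newton systems finds an $\epsilon$-solution of the problem in Construction 3.1 with probability $o(1)$ as $n\to\infty$.*

**Remark 3.3.** From $(I,I)$, the short-step algorithm of [4] reaches a feasible $\epsilon$-solution of any problem (1) with $O(\sqrt n\log(1/\epsilon))$ regular systems. Decreasing $\epsilon$ only makes the task harder. Hence, for fixed $p$, the deterministic and the bounded-error randomized complexities are both
$$\Theta\big(\sqrt n\log(1/\epsilon)\big)\qquad(n^{-p}\le\epsilon\le\epsilon_0),$$
with constants depending only on $p$. By Markov's inequality, the same holds for the expected number of systems. In particular, the feasible-start bound of [11, Remark 3.3] is optimal in this model and range. ∎

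The theorem is proved in Section 5. We first compute the solution of the unperturbed problem.

**Lemma 3.4.** *The SDLCP defined by $Q_1$ has a solution with $a^*=I+\sum_{i=0}^Lh_iH_i$, where $c\sqrt n\,e^{-Ci/\sqrt n}\le h_i\le\sqrt n$.*

*Proof.* Start with $\tau_L=0$ and $h_L>0$, and define backwards
$$\tau_{i-1}=\tau_i+h_i\sqrt{\frac2{n_in_{i-1}}},\qquad\rho h_{i-1}=h_i\sqrt{\frac{n_i}{n_{i-1}}}+\sqrt2\,\tau_{i-1}.$$
Scale both sequences so that $h_0+\sqrt n\,\tau_0=\sqrt n$. Then $I+h_0H_0=\tau_0I$ and
$$\tau_{i-1}\bar P_{i-1}+h_iH_i=\rho h_{i-1}P_i/\sqrt2+\tau_i\bar P_i .$$
Thus $a^*=\sum_i\rho h_{i-1}P_i/\sqrt2$ and $b^*=Q_1(a^*-I)=\sum_i\rho h_{i-1}B_i$. The matrices
$$a^*\pm b^*=\sum_i\frac{\rho h_{i-1}}{\sqrt2}(z_i\pm z_i')(z_i\pm z_i')^T$$
are positive semidefinite and complementary.

The recursion gives $0<h_i\le(1-1/(2\sqrt n))h_{i-1}$. Summing, $\tau_{i-1}\le Ch_i/\sqrt n$. Consequently $h_{i-1}\le(1+C/\sqrt n)h_i$ and $h_0\ge c\sqrt n$. ∎

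## 4 Invisibility of the Chain

In this section $Q_1$ is accessed by products, and one pair is disclosed with each product.

**Game 4.1.** There are rounds $k=1,\dots,L-1$. Before round $k$, the player knows pairs $1,\dots,k$ and all earlier answers.

**Step 1.** The player submits a unit matrix $a_k$ orthogonal to $a_1,\dots,a_{k-1},H_0,\dots,H_k$, and an operator $R_k$ with $\|R_k\|\le1$.

**Step 2.** The player receives pair $k+1$ and the answer $Q_1a_k$. ∎

After round $k$ the player knows $Q_1$ on
$$\mathcal V_k=\operatorname{span}\{a_1,\dots,a_k,H_0,\dots,H_k\}.$$
By orthogonalization, one round suffices to put any chosen $v$ into $\mathcal V_k$, and so to evaluate $Q_1v$.

**Theorem 4.2.** *For every strategy, with probability $1-o(1)$, the following hold for all $k$:*

*(i) $\sum_{i>k}(H_i\bullet v)^2\le\delta^2\|v\|^2$ for every $v\in\mathcal V_k$;*

*(ii) $|H_i\bullet R_kB_j|\le\delta$ whenever $\max\{i,j\}=k+1$.*

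We analyze one link first. Put
$$S=n^{1/2+4\eta},\qquad\theta=\sqrt{S/n}=n^{-1/4+2\eta}.$$
Let $\Sigma$ be a positive definite matrix whose leading $k\times k$ block is determined before step $k$. We call $\gamma_1,\gamma_2,\dots$ *$\Sigma$-Gaussian* if $\gamma_k=\sum_{l\le k}T_{kl}g_l$, where $T$ is the lower triangular Cholesky factor of $\Sigma$ and each $g_k$ is a fresh standard Gaussian vector.

We use standard Gaussian estimates [15]. The singular values of a $t\times m$ standard Gaussian matrix, $t\le m$, lie within $\sqrt t+u$ of $\sqrt m$ with probability at least $1-2e^{-u^2/2}$. For $w$ uniform on the unit sphere of $\mathbb R^m$ and $q\ge2$,
$$\|p^Tw\|_{L^q}\le C\|p\|\sqrt{q/m},\qquad\|w^TAw-\operatorname{Tr}A/m\|_{L^q}\le Cq\|A\|_F/m.\tag{5}$$

**Lemma 4.3.** *Let $m\ge n-2L$, and let $\mathcal E\subset\mathcal S$ be a subspace containing all matrices supported on a given $m$-dimensional subspace of $\mathbb R^n$. Let $(z,z')$ be a uniform orthonormal pair in the latter, and put*
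$$B=\frac{zz'^T+z'z^T}{\sqrt2},\qquad H=\frac{(mzz^T-I_m)+(mz'z'^T-I_m)}{\sqrt{2m(m-2)}}.$$
*Let $t<L$. For $k\le t$ let $x_k$ be a real function of $b_1,\dots,b_{k-1}$, with $\|x\|^2\le2S$. Let $\mathbb P_0$ be the law under which $b_1,\dots,b_t$ are independent standard Gaussian vectors in $\mathcal E$. Let $\mathbb P$ be the law under which*
$$b_k=x_kB+(I-B\otimes B)\gamma_k,$$
*where $\gamma$ is $(I-xx^T/N)$-Gaussian in $\mathcal E$.*

*(a) The two laws of $b=(b_1,\dots,b_t)$ have total variation distance at most $n^{-0.7}$.*

*(b) Let orthonormal $a_1,\dots,a_r\in\mathcal S$, a matrix $v$ with $\|v\|\le1$ and an operator $R$ with $\|R\|\le1$ be functions of $b$. With $\mathbb P$-probability $1-O(n^{-10})$,*
$$\Big(\sum_k(H\bullet a_k)^2\Big)^{1/2}\le\frac Cn\big(\sqrt r\log n+n^{8\eta}\big),\qquad|v\bullet B|+|H\bullet RB|\le C\theta.$$

*Proof.* **Step 1 (Conditional law).** Let $A_k$ be $\sqrt2$ times the $m\times m$ compression of $b_k$. Put $A_0=\sqrt mI_m$ and $x_0=0$. Let $W$ have rows $(A_kz)^T$, $0\le k\le t$. Under $\mathbb P$ we have $Wz'=x$. We claim that
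$$\text{given }b\text{ and }z,\quad z'\text{ is uniform on }\{w:\|w\|=1,\ Ww=x\}.\tag{6}$$

Given $z,z'$ and the past, $b_k-x_kB$ is Gaussian. Its mean is a combination of the $b_l-x_lB$, $l<k$, and its covariance is a multiple of $I-B\otimes B$. The coefficients depend only on the past. Thus only the component of $b_k$ in $\{zu^T+uz^T:u\perp z\}$ involves $z'$.

By induction, the joint conditional law of this component and $z'$ is invariant under the orthogonal maps fixing $A_0z,\dots,A_{k-1}z$. After conditioning on $b_k$, the law of $z'$ is invariant under those which also fix $A_kz$. These maps act transitively on the corresponding section of the sphere, which proves (6).

The same argument applies to the law $\mathbb P'$ in which the $\gamma_k$ are independent standard Gaussian vectors. Also, exchanging $z$ and $z'$ preserves their joint law given $b$.

**Step 2 (Proof of (a)).** Adding an observation cannot decrease the distance. So we may assume that $t\le L$ and that $\|x\|^2$ always equals $s=2S$. Write $d=\dim\mathcal E$, $u=s/N$ and $\bar b=\sum_kx_kb_k$. Comparing the Gaussian densities on $B^\perp$ gives
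$$\frac{d\mathbb P}{d\mathbb P'}=\psi(b):=(1-u)^{-(d-1)/2}\exp\Big(-\frac{\|\bar b\|^2-s^2}{2(N-s)}\Big).$$

Let $\varphi_\alpha$ be the centered normal density of variance $\alpha$. Under $\mathbb P'$, $b_k$ is a standard Gaussian vector conditioned on $b_k\bullet B=x_k$. Apply Bayes' formula at each step, using (6). Given $z$, the density of $b$ under $\mathbb P'$ relative to $\mathbb P_0$ is then $f_{b,z}(x)/\prod_k\varphi_1(x_k)$. Here $f_{b,z}$ is the density of $(b_k\bullet B)_k$ for fixed $b$ and uniform $z'\perp z$. It is continuous, being a low-dimensional marginal of a sphere.

By Fatou's lemma, the density of $b$ under $\mathbb P'$ relative to $\mathbb P_0$ is therefore at most $\liminf_{\alpha\to0}Z_\alpha$, where
$$Z_\alpha=\mathbb E_B\prod_k\frac{\varphi_\alpha(b_k\bullet B-x_k)}{\varphi_1(b_k\bullet B)}.$$

Expand $Z_\alpha^2$ with an independent copy $\tilde B$ of $B$. Put $\omega=B\bullet\tilde B$ and $\kappa=1-\alpha$. The integral of the $k$-th factor over $b_k$ is
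$$(1-\kappa^2\omega^2)^{-1/2}\exp\big(x_k^2\,\omega/(1+\kappa\omega)\big).$$
The product of these numbers depends on $x$ only through the constant $s$.

After normalization by this integral, $b_k$ is conditionally Gaussian, with mean $x_kw$ and covariance $V$, where $w$ and $V$ depend only on $\alpha,B,\tilde B$. Since $\sum x_k^2=s$, the exponential martingale shows that $\bar b$ has law $\mathcal N(sw,sV)$, although $x$ is adaptive. As $\alpha\to0$, $w$ tends to $(B+\tilde B)/(1+\omega)$ and $V$ to the projection onto $\{B,\tilde B\}^\perp$. Thus $\|\bar b\|^2$ tends in law to $2s^2/(1+\omega)+s\chi^2_{d-2}$.

Fatou's lemma and dominated convergence now bound the second moment of the density of $b$:
$$\mathbb E_0\Big(\frac{d\mathbb P}{d\mathbb P_0}\Big)^2\le(1+u)(1-u^2)^{-d/2}e^{-s^2/(N-s)}\ \mathbb E\Big[(1-\omega^2)^{-t/2}e^{s'\omega/(1+\omega)}\Big],\tag{7}$$
where $s'=s+2s^2/(N-s)$. The dominating function is a multiple of $(1-\omega^2)^{-t/2}$, which is integrable by the tail bound below. Since $d\le N$, the factor before the expectation is at most $\exp(-s^2/(2N)+O(s/N))$.

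The variable $\omega$ is symmetric. The orthogonal group acts irreducibly on traceless symmetric matrices, so
$$\mathbb E\omega^2=\frac1{m(m+1)/2-1}=\frac{1+O(L/n)}N.$$
Moreover, $|\omega|$ is at most the larger of the squared lengths of the projections of $\tilde z$ and $\tilde z'$ onto $\operatorname{span}\{z,z'\}$. Hence $\ell=-\log(1-|\omega|)$ satisfies $\Pr(\ell>y)\le2e^{-(m-2)y/2}$.

Use $\omega/(1+\omega)\le\omega$, $\ -\log(1-\omega^2)\le\min\{\ell,\ell^2\}$, and symmetry. The expectation in (7) is at most
$$1+\frac{s'^2}2\mathbb E\omega^2+\mathbb E\big[(s'^4\ell^4+t\ell^2)e^{(s'+t)\ell}\big]\le1+\frac{s^2}{2N}+O\Big(\frac{S^2L}{n^3}+\frac{S^4}{n^4}+\frac S{n^2}\Big).$$
The two terms $s^2/(2N)$ cancel; this is the purpose of the covariance $I-xx^T/N$. The $\chi^2$-divergence is $O(n^{-3/2+9\eta})$, and (a) follows.

**Step 3 (Linear forms).** Let $\Gamma=WW^T$. With $\mathbb P$-probability $1-e^{-cS}$,
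$$\sup_{\|y\|=1}\Big\|\sum_ky_kA_k\Big\|_{\rm op}\le C\sqrt n,\qquad\|\Gamma/m-I\|_{\rm op}\le C\theta.\tag{8}$$
To see this, write $\gamma=Tg$, where the singular values of $T$ are $1+O(S/N)$. The first bound follows from nets of the unit spheres of $\mathbb R^t$ and $\mathbb R^m$, applied to the independent $g_k$. For the second, use an orthonormal basis beginning with $z,z'$. Then $W$ differs by $O(\sqrt S)$ in operator norm from a block diagonal matrix. Its blocks are $\sqrt m$ and $T$ times a $t\times(m-2)$ standard Gaussian matrix.

Fix $b$ for which (8) has conditional probability at least $1-e^{-cS/2}$. This excludes a set of probability at most $e^{-cS/2}$. Let $\|\cdot\|_q$ be the conditional $L^q$ norm, with $q=\lceil10\log n\rceil$. The forms in $z,z'$ estimated below are polynomially bounded. Thus failure of (8) contributes at most $n^{O(1)}e^{-cS/(2q)}$ to their norms, and we omit this term.

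By (6), $z'=\mu+\xi$. Here $\mu=W^T\Gamma^{-1}x$ and, given $z$, the vector $\xi$ is uniform on the sphere of radius $(1-\|\mu\|^2)^{1/2}$ in $\ker W$. With $M=\sum_kx_kA_k$, split
$$\mu=\mu_0+e,\qquad\mu_0=Mz/m,\qquad e=W^T(\Gamma^{-1}-I/m)x.$$
By (8), $\|M/m\|_{\rm op}\le C\theta$, $\|\mu\|\le C\theta$ and $\|e\|\le C\theta^2$.

Let $\lambda=\sup_{\|p\|=1}\|p^Tz\|_q$; the same number is obtained with $z'$. For a unit vector $p$, we have $\|p^T\mu_0\|_q\le C\theta\lambda$. Each coordinate $z^TA_kp$ of $Wp$ has norm at most $C\sqrt n\,\lambda$, so
$$\|p^Te\|_q\le C\frac{\theta\sqrt S}n\sqrt{Ln}\,\lambda=C\theta^2\sqrt L\,\lambda=o(\lambda).$$
Together with (5), this gives $\lambda\le o(\lambda)+C\sqrt{q/n}$. Hence $\lambda\le C\sqrt{q/n}$. By Minkowski's inequality, every fixed $a$ with $\|a\|_F\le1$ satisfies
$$\big\|\,\|a\mu_0\|\,\big\|_q\le C\theta\sqrt{q/n},\qquad\big\|\,\|a\mu\|\,\big\|_q\le C\sqrt{q/n}.\tag{9}$$

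Both $v\bullet B$ and $(zz^T-I_m/m)\bullet RB$ have the form $p^Tz'$, where $\|p\|\le\sqrt2$ and $p$ is determined by $b,z$. Their $L^q$ norms are thus at most $C\theta$. The term $(z'z'^T-I_m/m)\bullet RB$ is handled by exchanging $z$ and $z'$. Markov's inequality gives the second assertion of (b).

**Step 4 (Quadratic forms).** Let $P_W=W^T\Gamma^{-1}W$ and
$$\mathcal T(Z)=m^{-2}\Big(MZM-\sum_{k=0}^tA_kZA_k\Big).$$
The operator $\mathcal T$ depends only on $b$, and $\|\mathcal T\|\le C\theta^2$. Expanding $z'=\mu_0+e+\xi$ yields
$$mz'z'^T-I_m=\mathcal T(mzz^T-I_m)+D+E,\tag{10}$$
where
$$D=\mathcal T(I_m)+mee^T+\Big(\frac{W^TW}m-P_W\Big)+\Big(\frac{m(1-\|\mu\|^2)}{m-t-1}-1\Big)(I_m-P_W),$$
$$E=m\big(\mu_0e^T+e\mu_0^T+\mu\xi^T+\xi\mu^T+\xi\xi^T-\mathbb E[\xi\xi^T\mid b,z]\big).$$
By (8),
$$\|D\|_F\le C(\theta^2\sqrt n+n\theta^4+\theta\sqrt L)\le Cn^{8\eta}.$$
By (5) and (9), for $\|a\|_F\le1$,
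$$\|a\bullet E\|_q\le C(\theta^3\sqrt{nq}+q)\le Cq.$$

Let $\tau=\sup_{\|a\|_F\le1}\|a\bullet(mzz^T-I_m)\|_q$. From (10) and symmetry, $\tau\le C\theta^2\tau+Cn^{8\eta}$. Hence $\theta^2\tau\le1$. So (10) writes $mz'z'^T-I_m$ as $D+E'$, with $\|a\bullet E'\|_q\le Cq$ for each unit $a$. Bessel's inequality for $D$ and Minkowski's inequality for $E'$ give
$$\Big\|\Big(\sum_k\big(a_k\bullet(mz'z'^T-I_m)\big)^2\Big)^{1/2}\Big\|_q\le C\big(n^{8\eta}+q\sqrt r\big).$$
The same holds for $z$. Markov's inequality completes the proof. ∎

*Proof of Theorem 4.2.* Fix the player's random bits. Define vectors $x_i$, $1\le i\le L$, by
$$x_{ik}=(\rho/\sigma)\,H_i\bullet a_k .$$
Then $x_{ik}=0$ for $k\ge i$. Given all pairs, the true answers are
$$\sigma^{-1}Q_1a_k=\sum_{i=1}^{L-1}x_{ik}B_{i+1}+\Pi_L\gamma_k,\qquad\gamma_k=GJ_{L+1}a_k.\tag{11}$$
By Gram–Schmidt orthogonalization, $\gamma$ is $\Sigma$-Gaussian with $\Sigma=I-(\sigma/\rho)^2\sum_ix_ix_i^T$.

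*Adding the links one at a time.* Let $\bar x_{ik}=x_{ik}$ if $\sum_{l\le k}x_{il}^2\le S$, and $\bar x_{ik}=0$ otherwise. For $0\le j<L$, let $\mathbb Q_j$ be the law of the game in which (11) is replaced by
$$\sum_{i=1}^j\bar x_{ik}B_{i+1}+\Pi_{j+1}\gamma_k,$$
where $\gamma$ is $\Sigma_j$-Gaussian and $\Sigma_j=I-N^{-1}\sum_{i\le j}\bar x_i\bar x_i^T\succeq I/2$.

For $2\le i\le L$, let $\mathcal G_i$ be the event that

- $\|x_i\|^2\le S$,
- $|x_i^T\bar x_l|\le n^{0.3}$ for all $l<i$,
- assertion (ii) holds for $k=i-1$.

It is determined by pairs $1,\dots,i$ and answers $1,\dots,i-2$.

Fix $j\ge1$, condition on pairs $1,\dots,j$, and consider the first $j-1$ answers. Under both $\mathbb Q_{j-1}$ and $\mathbb Q_j$, their components along $B_1,\dots,B_j$ are the same functions of the past. Let $T$ be the Cholesky factor of $\Sigma_{j-1}$, and apply $T^{-1}$ to the sequence of remaining components. This transformation and its inverse can be carried out round by round.

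It turns $\mathbb Q_{j-1}$ and $\mathbb Q_j$ into the laws $\mathbb P_0$ and $\mathbb P$ of Lemma 4.3, with
$$\mathcal E=\operatorname{range}\Pi_j,\qquad m=n_j,\qquad B=B_{j+1},\qquad H=H_{j+1},\qquad x=T^{-1}\bar x_j.$$
By part (a), the two probabilities of $\bigcap_{i\le j}\mathcal G_i$ differ by at most $n^{-0.7}$.

The objects $a_1,\dots,a_j$, $R_j$ and $\bar x_1,\dots,\bar x_j$ are functions of these $j-1$ answers. Apply part (b) to the family $a_1,\dots,a_j$, and then to the normalized matrices $\sum_k\bar x_{lk}a_k$. We get
$$\|x_{j+1}\|^2\le Cn^{2\eta}L\log^2n\le S,\qquad|x_{j+1}^T\bar x_l|\le Cn^{9\eta}\sqrt S\le n^{0.3}.$$
Applying it to $R_j$ and to the matrices $R_jB_l$ and $R_j^*H_l$, $l\le j$, gives (ii) for $k=j$. Thus $\mathbb Q_j(\mathcal G_{j+1})\ge1-1/n$. By induction,
$$\mathbb Q_{L-1}\Big(\bigcap_i\mathcal G_i\Big)\ge1-L(n^{-0.7}+n^{-1})=1-o(1).$$
On this intersection,
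$$\max_i\|x_i\|^2\le S,\qquad\Big\|\sum_ix_ix_i^T\Big\|_F^2\le LS^2+L^2n^{0.6}\le n^{1.7}.\tag{12}$$

*Returning to the true game.* Condition on all pairs. Stop both the true game and $\mathbb Q_{L-1}$ just before answering the first submission for which (12), restricted to the submissions made so far, fails. Until then the two games differ only in the covariance of $\gamma$. Both covariances have the form $I-\Delta$ with $\|\Delta\|_F^2\le n^{1.7}/N^2$.

Let $\Delta_k=(\Delta_{lk})_{l\le k}$. The regression coefficients of $\gamma_k$ on the earlier $\gamma_l$ have norm at most $2\|\Delta_k\|$. Its conditional variance is within $2\|\Delta_k\|$ of $1$. In the true game, the matrix with columns $\gamma_l$ has operator norm at most $\|G\|$.

The chain rule therefore bounds the relative entropy of the true stopped game with respect to the other by
$$C\big(N+\mathbb E\|G\|^2\big)\,n^{1.7}/N^2=O(n^{-0.3}).$$
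By Pinsker's inequality, all $\mathcal G_i$ hold in the true game with probability $1-o(1)$. This proves (ii).

For (i), let $\Xi=(H_i\bullet a_l)_{i\le L,\,l\le k}$. Then $\|\Xi\|_F^2\le LS\sigma^2/\rho^2\le n^{-0.9}$. Write $v\in\mathcal V_k$ as $\sum_ly_la_l$ plus a combination of $H_0,\dots,H_k$. We have
$$\|v\|^2\ge\|J_{L+1}v\|^2=\|y\|^2-\|\Xi y\|^2\ge\|y\|^2/2.$$
Since $(H_i\bullet v)_{i>k}$ is a subvector of $\Xi y$, (i) follows. ∎

## 5 Simulation of Newton Systems

We first solve (3) approximately in a bounded number of rounds. We then use the perturbation $\nu G'$ to imitate exact solutions.

**Lemma 5.1.** *For each fixed $p$ there is a constant $s$ with the following property. Given $r$ and $K$ with $\|K\|\le1$, the player can use $s+1$ rounds to compute $u$ such that*
$$\|(I-KQ_1)u-r\|\le n^{-p}\|r\|,$$
*whenever $\|G\|\le3\sqrt N$ and the conclusions of Theorem 4.2 hold.*

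*Proof.* Suppose that the next round is $k$. The player knows
$$\Lambda=\rho\sum_{i<k}B_{i+1}\otimes H_i,\qquad R=J_k(I-K\Lambda)^{-1}K\Pi_k .$$
If $u=K(\Lambda u+\Pi_ke)$, then $\|u\|^2\le\|(I-J_k)u\|^2+\|e\|^2$. Hence $\|R\|\le1$. The player submits this $R$ in rounds $k,\dots,k+s$.

Let $U=Q_1-\Lambda$, so that $U=\Pi_kUJ_k$ and $\|U\|\le1$. Using one round for each $e_l$, compute
$$u_0=(I-K\Lambda)^{-1}r,\qquad e_l=Uu_l,\qquad u_{l+1}=(I-K\Lambda)^{-1}Ke_l .$$
Then $\|e_0\|\le\sqrt n\|r\|$, $\ e_{l+1}=URe_l$, and
$$(I-KQ_1)(u_0+\dots+u_s)=r-Ke_s .$$

Put $U_0=\rho\sum_{i=k}^{k+s}B_{i+1}\otimes H_i$. By Theorem 4.2(ii), $\|U_0RU_0\|\le(s+1)\delta$. By Theorem 4.2(i), $\|(U-U_0)v\|\le4\delta\|v\|$ for $v\in\mathcal V_{k+s}$. This space contains $Re_l=J_ku_{l+1}$ for $l<s$. Therefore
$$\|e_{l+2}\|\le(s+9)\,\delta\,\|e_l\|\qquad(l\le s-2).$$
Any even $s\ge2(p+1)/\eta$ suffices. ∎

**Lemma 5.2.** *There are absolute constants $p_0,C_0$ with the following property. Let an algorithm submit at most $\sqrt n\log n$ systems (3) for $Q$. Then there is a randomized strategy in Game 4.1 which answers each system in at most $C_0$ rounds. Its transcript and the true transcript can be coupled, with the same pairs and the same $Q_1$, so that they agree with probability $1-o(1)$.*

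*Proof.* Fix $Q_1$ satisfying (4). Exponents written $O(1)$ do not depend on $p_0$. We discard the exponentially unlikely events on which a standard Gaussian vector or operator below has Frobenius norm exceeding $n^3$.

**Step 1 (Normalization).** Let $\mathcal U$ be the span of the first components $a$ of the previous answers, and let $\Omega$ be the projection onto $\mathcal U^\perp$. The transcript determines $Q$ on $\mathcal U$. Let $\hat Q$ equal this known operator on $\mathcal U$ and $Q_1$ on $\mathcal U^\perp$. Then
$$Q=\hat Q+\nu G'\Omega,\qquad\|\hat Q-Q_1\|\le\nu n^{O(1)},\qquad\|(I-K\hat Q)^{-1}\|\le2\sqrt n .$$

The transcript already determines the answer for right-hand sides in $(I-K\hat Q)\mathcal U$. By linearity, we may assume that $r$ is a unit vector orthogonal to this subspace. Put $\hat w=\Omega(I-K\hat Q)^{-1}r$. Since $\|I-K\hat Q\|\le2$,
$$1/2\le\|\hat w\|\le2\sqrt n.$$

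**Step 2 (A Gaussian answer).** For $g\in\mathcal S$ define
$$a(g)=(I-K\hat Q)^{-1}\big(r+\nu\|\hat w\|Kg\big),\qquad b(g)=\hat Qa(g)+\nu\|\hat w\|g.\tag{13}$$
Then $a(g)=Kb(g)+r$.

Suppose that, given the transcript, $G'$ is standard Gaussian on $\mathcal U^\perp$. We claim that, up to total variation error $\nu n^{O(1)}$, the true answer is (13) with a standard Gaussian $g$, and $G'$ is again conditionally standard Gaussian on the new orthogonal complement.

Take a standard Gaussian operator $G''$ from $\mathcal U^\perp$ to $\mathcal S$, and set
$$g=\frac{G''\hat w}{\|\hat w\|},\qquad w=\Omega a(g),\qquad G'=G''\Big(I+\frac{(\hat w-w)\otimes w}{\|w\|^2}\Big).$$
Then $G'w=\|\hat w\|g$, so (13) is the exact answer for this $G'$.

The difference $w-\hat w$ is linear in $G''$, with coefficient norm $\nu n^{O(1)}$. Hence, on the ball $\|G''\|_F\le n^3$, the map $G''\mapsto G'$ is within $\nu n^{O(1)}$ of the identity in the $C^1$ norm. It is injective there. Its Jacobian determinant and the ratio of the Gaussian densities are both $1\pm\nu n^{O(1)}$. So $G'$ has the required law up to the stated error.

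On $\mathcal U^\perp\cap w^\perp$ we have $G'=G''$. Given $g$, this restriction is Gaussian. Its mean and covariance are within $\nu n^{O(1)}$ of the standard ones, because the angle between $w$ and $\hat w$ is that small. This proves the claim.

By induction, we may use (13) with a fresh $g$ for every system, at a total error $\nu n^{O(1)}$.

**Step 3 (Finite precision).** The answer is determined by $b$, through $a=Kb+r$. Moreover,
$$b(g)=b(0)+\nu\|\hat w\|(I-\hat QK)^{-1}g$$
is Gaussian with covariance at least $\nu^2I/16$. Adding an independent $\mathcal N(0,\nu^4I)$ vector changes its law by at most $\nu n^{O(1)}$. After this addition, an error of norm at most $\nu^3$ in computing $b(g)$ changes the law, given $g$, by at most $\nu$.

The player can evaluate $\hat Qv$ in one round, by evaluating $Q_1\Omega v$. Lemma 5.1 with $p=p_0$ solves a system with operator $I-K\hat Q$ to relative residual $\nu n^{O(1)}$. For large $p_0$, five steps of iterative refinement give relative residual at most $\nu^4$.

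Two such solves, one for $\hat w$ and one for $a(g)$, give $b(g)$ to within $\nu^3$. The player adds the independent Gaussian vector and reports the resulting answer. The conditions of Lemma 5.1 fail with probability $o(1)$. Finally, choose $p_0$ so large that the accumulated error $\nu n^{O(1)}$ is $o(1)$. ∎

*Proof of Theorem 3.2.* Let the algorithm submit at most $t=c_0\sqrt n\log(1/\epsilon)$ systems, with $c_0\le1$. Simulate it by Lemma 5.2. Let $(X,Y)$ be its output, with coordinates $(a,b)$. One more round puts $a$ into $\mathcal V_k$, where
$$k\le C_0t+1\le L-\lceil\sqrt n\,\rceil .$$
With probability $1-o(1)$, the simulation succeeds, $\|G\|,\|G'\|\le3\sqrt N$, and the conclusions of Theorem 4.2 hold. Assume all of this.

By Lemma 3.4, $a^*$ differs from an element of $\mathcal V_k$ by $v=\sum_{i>k}h_iH_i$. Theorem 4.2(i) gives $|u\bullet v|\le\delta\|u\|\|v\|$ for $u\in\mathcal V_k$. Using the first $\lceil\sqrt n\,\rceil$ terms of $v$,
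$$\|a-a^*\|^2\ge(1-\delta^2)\|v\|^2\ge c\,n^{3/2}e^{-Ck/\sqrt n}.\tag{14}$$

Suppose that $(X,Y)$ is an $\epsilon$-solution. Then $\|b-Q(a-I)\|\le\epsilon$. Also $\|\nu G'(a^*-I)\|\le1/n\le\epsilon$. With $\beta=1/(2\sqrt n)$, (4) and convexity give
$$\|b-b^*\|^2\le\big((1-\beta)\|a-a^*\|+2\epsilon\big)^2\le(1-\beta)\|a-a^*\|^2+4\epsilon^2/\beta .$$
The matrices $X,Y,X^*,Y^*$ are positive semidefinite and $X^*\bullet Y^*=0$. Hence
$$\epsilon n\ge(X-X^*)\bullet(Y-Y^*)=\|a-a^*\|^2-\|b-b^*\|^2\ge\beta\|a-a^*\|^2-4\epsilon^2/\beta .$$
Thus $\|a-a^*\|^2\le C\epsilon n^{3/2}$. Comparing with (14), we obtain
$$k\ge c\sqrt n\,\big(\log(1/\epsilon)-C\big).$$
For sufficiently small $\epsilon_0$ and $c_0$, this contradicts $k\le C_0t+1$. ∎

### Higher Accuracy with Inexact Directions

The restriction $\epsilon\ge1/n$ comes from the perturbation $\nu G'$, which serves only to imitate exact answers. Suppose instead that, for a fixed $p$, an adversary may return any feasible direction $b=Qa$ with $\|a-Kb-r\|\le n^{-p}\|r\|$. We can then take $\nu=0$ and answer directly by Lemma 5.1. The proof above gives the lower bound $c_p\sqrt n\log(1/\epsilon)$, with $c_p>0$ depending only on $p$, for all $\exp(-n^{\eta/2})\le\epsilon\le\epsilon_0$. We have not proved the bound in this larger range for exact answers.
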